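# Distributed Continuous-Time Optimization: Short Proofs for Finite-Time Arrival and Nonuniform Gradient Gains

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short, self-contained proof of the finite-time optimization theorem of Lin, Ren and Farrell for switching graphs that are always undirected and connected. As in their theorem, the local objectives are $C^2$ and convex with nonempty bounded minimum sets, and the team objective satisfies an interior-point or an angle condition. No dwell time is needed. First, with the algorithm's on/off term read literally, every solution is shown to reach an optimal consensus in finite time and to spend only a finite total time away from optimal consensus. The consensus is permanent under the convention that a system at rest stays at rest. It is eventually permanent without that convention if the graph is fixed or its edges persist. Second, their theorems on nonuniform gradient gains, with and without a common convex constraint set, are derived from one inequality. Finally, two examples show that neither the literal reading nor the qualification on permanence can be dropped.**

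***Index Terms*—Adaptive gains, consensus, distributed optimization, finite-time convergence, switching graphs.**

## I. Introduction

In distributed optimization, a network of agents minimizes a sum of convex functions, each known to a single agent. Discontinuous feedback makes finite-time convergence possible. For example, article [2] studied normalized gradient flows, and article [3] used sign couplings to track an average exactly. Article [4] treated distributed finite-time optimization for quadratic-like objectives. Lin, Ren and Farrell [1] extended this to general convex objectives in their main theorem, [1, Theorem 4]. They also introduced state-dependent gradient gains [1, Theorems 3 and 5]. Later, article [5] studied another adaptive sign algorithm, and article [6] combined the same gradient gains with linear couplings. We know of no later proof of the main theorem.

The proof in [1] is long because it seeks permanent consensus, first of the states and then of the gradient estimates, before turning to optimization. It uses five lemmas and a fixed-gain consensus proposition. It also needs a separate bound on the estimates and, twice, an argument that propagates unbounded gains from edge to edge.

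In this paper we bound the *total time* of disagreement instead. One scalar estimate shows that, under a bounded-plus-integrable disturbance, an adaptive sign network disagrees for a finite total time and has bounded-plus-integrable velocities. Since the velocities lie in the same class as the disturbance, the estimate applies to the states and then directly to the estimates. No edge-by-edge argument, bound on the estimates, or dwell time is needed.

We prove finite-time arrival for every solution under the hypotheses of [1]. The proof in [1] also asserts that consensus is never lost after some time. For arbitrary solutions on switching graphs this is false, because a solution can leave a rest point spontaneously (Example 2). We prove permanence when such departures are excluded, and for all solutions when the edges persist. We also reprove [1, Theorems 3 and 5] in full. The other theorems of [1] are not treated.

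The algorithms, and the use of a quadratic function to bound the states, come from [1]. The function $V$ in Lemma 2 is, up to a factor, Gini's classical mean difference. Section IV uses the known view of sign couplings as exact penalties [7], [8], and ends with Opial's convergence argument [9]. No result of these works is assumed.

## II. Notation and Preliminaries

We write $\|\cdot\|$ and $\|\cdot\|_1$ for the Euclidean and $\ell_1$ norms, $\operatorname{sgn}$ for the componentwise sign, and $P_Y$ for the projection onto a closed convex set $Y$. A set of times $B$ has measure $|B|$ and indicator $1_B$. A function on $[0,\infty)$ is in $L^\infty+L^1$ if its norm is at most a constant plus an integrable function. Statements about time derivatives hold almost everywhere.

Throughout, $\mathcal G(t)$ is an undirected connected graph on $\{1,\dots,n\}$ that depends measurably on $t$. Its edge set is $\mathcal E(t)$ and its neighbor sets are $N_i(t)$.

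Sign couplings are understood in the sense of Filippov [10]. Thus, where a component of $y_j-y_i$ vanishes, its sign may take any value in $[-1,1]$, with opposite values at the two ends of the edge. For symmetric weights $w_{ij}$ and any vectors $r_i$, grouping terms by edges gives

$$\sum_i r_i^T\sum_{j\in N_i(t)}w_{ij}\operatorname{sgn}(y_j-y_i)=-\sum_{\{i,j\}\in\mathcal E(t)}w_{ij}(r_i-r_j)^T\operatorname{sgn}(y_i-y_j).\tag{1}$$

We use three textbook facts.

- A locally absolutely continuous function has derivative zero almost everywhere on its zero set.
- A differentiable convex function on $\mathbb R^m$ has a continuous gradient.
- The gradient of $\frac12\operatorname{dist}(s,Y)^2$ is $s-P_Y(s)$, and $(s-P_Y(s))^T(P_Y(s)-z)\ge0$ for $z\in Y$.

## III. Finite-Time Optimization Without Constraints

The agents obey

$$\dot x_i=u_i,\qquad x_i\in\mathbb R^m,\quad i=1,\dots,n,\tag{2}$$

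and seek a common minimizer of $f=\frac1n\sum_i f_i$. Let $X_i$ and $X$ be the minimum sets of $f_i$ and $f$, and put $\bar x=\frac1n\sum_i x_i$.

*Assumption 1:* Every $f_i$ is convex and differentiable, with $X_i$ nonempty and bounded.

*Lemma 1:* Under Assumption 1, $f_i(s)\to\infty$ as $\|s\|\to\infty$, and $X$ is nonempty, compact and convex. The field $v=\nabla f/\|\nabla f\|$ is continuous outside $X$, and

$$v(s)^T(s-z)>0\qquad(s\notin X,\ z\in X).\tag{3}$$

*Proof:* Take $a\in X_i$ and a sphere of radius $\rho>0$ about $a$ that misses $X_i$. On this sphere $f_i\ge f_i(a)+\epsilon$ for some $\epsilon>0$. By convexity, $f_i(s)\ge f_i(a)+\epsilon\|s-a\|/\rho$ outside it. Hence every $f_i$, and so $f$, tends to infinity, which gives the claims about $X$. The rest follows from $\nabla f(s)^T(s-z)\ge f(s)-f(z)>0$. ∎

### A. The Algorithm and Its Solutions

Fix $c_0>0$. Algorithm (22) of [1] is

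$$\begin{aligned}
u_i&=\sum_{j\in N_i(t)}q_{ij}\operatorname{sgn}(x_j-x_i)-\frac{\theta_i}{\|\theta_i\|}-g_i,\\
\dot\psi_i&=\sum_{j\in N_i(t)}p_{ij}\operatorname{sgn}(\theta_j-\theta_i),\qquad \theta_i=\psi_i+\nabla f_i(x_i),\\
g_i&=\begin{cases}0,&\text{if }(x_j,\theta_j)=(x_i,\theta_i)\text{ for all }j\in N_i(t),\\ x_i-P_{X_i}(x_i),&\text{otherwise,}\end{cases}
\end{aligned}\tag{4}$$

with $\psi_i(0)=0$ and $0/\|0\|=0$. The gains are symmetric, start at zero, and are constant while their edge is absent. While it is present,

$$\dot q_{ij}=\operatorname{sgn}\max_{s}\|x_j(s)-x_i(s)\|,\qquad \dot p_{ij}=\operatorname{sgn}\max_{s}\|\theta_j(s)-\theta_i(s)\|,$$

where $s$ ranges over $[t-c_0,t]\cap[0,\infty)$.

A *solution* is a locally absolutely continuous trajectory on $[0,\infty)$ that satisfies these equations almost everywhere. Besides the freedom in the couplings, we allow $\theta_i/\|\theta_i\|$ to be any vector of norm at most one when $\theta_i=0$. We also allow the sign in a gain law to take any value in $[0,1]$ at zero. The on/off term $g_i$ is read literally, as in the proof in [1]. Example 1 shows why this is necessary. As in [1], existence of solutions is not addressed.

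An *optimal rest point* is a state with

$$x_1=\dots=x_n\in X,\qquad \theta_1=\dots=\theta_n=0.$$

There the formulas for $u_i$ and $\dot\psi_i$ give zero, whatever the graph and the gains. A solution can therefore always be continued from such a point with $x$ and $\psi$ constant. The *rest convention* selects this continuation.

We say that the *edges persist* if, for some $\tau>0$ and all $t$, each edge of $\mathcal E(t)$ is present for a total time of at least $\tau$ during $[t,t+c_0]$. Every fixed graph has this property.

The next hypothesis is Assumption 4 of [1].

*Assumption 2:* Every $f_i$ is $C^2$, and one of the following holds.

(a) $X$ contains a closed ball with center $s_0$ and radius $\delta>0$.

(b) For some $c_s>0$ and some open set $S\supset X$, we have $v(s)^T(s-P_X(s))\ge c_s\|s-P_X(s)\|$ on $S\setminus X$.

By (1) with all $r_i$ equal, the couplings sum to zero. Hence $\sum_i\psi_i=0$ and

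$$\dot{\bar x}=-\frac1n\sum_i\Big(\frac{\theta_i}{\|\theta_i\|}+g_i\Big).\tag{5}$$

We say that the agents *agree* when all pairs $(x_i,\theta_i)$ coincide. At such times

$$g_i=0,\qquad \theta_i=\nabla f(\bar x)\qquad\text{for all }i.\tag{6}$$

### B. Three Lemmas

The first lemma is the key step. For scalars $y_1,\dots,y_n$, call an edge $\{i,j\}$ *split* at time $t$ if it is present and $y_i(t)\ne y_j(t)$.

*Lemma 2:* Let $y_i$ and $w_{ij}=w_{ji}\ge0$ be locally absolutely continuous scalar functions with

$$\dot y_i=\sum_{j\in N_i(t)}w_{ij}\operatorname{sgn}(y_j-y_i)+d_i.$$

Assume that each $w_{ij}$ is nondecreasing, with $\dot w_{ij}=1$ while its edge is split. Let $B$ be the set of times at which the $y_i$ are not all equal.

(a) If $d\in L^\infty+L^1$, then $|B|<\infty$ and $\dot y\in L^\infty+L^1$.

(b) If $d\in L^\infty$, and $w_{ij}\to\infty$ for each edge that is split at arbitrarily late times, then $B$ is bounded and $\dot y\in L^\infty$.

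*Proof:* Let $h(t)$ be the sum of the gains of the split edges. At almost every time, agents with equal values have equal velocities. Sum the equations of the agents whose value equals $y_i$. Their mutual couplings cancel and only split edges remain, so

$$|\dot y_i|\le h+\|d\|_1.\tag{7}$$

Now put

$$V=\sum_{i<j}|y_i-y_j|,\qquad r_i=\#\{k:y_k<y_i\}-\#\{k:y_k>y_i\},$$

where the sum runs over all pairs, adjacent or not. Then $\dot V=\sum_i r_i\dot y_i$. We have $r_i=r_j$ if $y_i=y_j$, and $r_i\ge r_j+2$ if $y_i>y_j$. Also $|r_i|\le n1_B$. Choose a constant $C>0$ and an integrable $b\ge0$ with $n\|d\|_1\le C+b$. By (1),

$$\dot V\le-2h+C1_B+b.$$

Let $B_0=\{t\in B:h(t)<C\}$. At each time in $B_0$, connectivity provides a split edge, whose gain is below $C$ and grows at unit rate. A given gain can do this for a total time of at most $C$. Hence $|B_0|\le n^2C$. Since $C1_B\le h+C1_{B_0}$,

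$$\dot V\le-h+C1_{B_0}+b.\tag{8}$$

(a) As $V\ge0$, integrating (8) gives $h\in L^1$. Then $C|B|\le\int h+C|B_0|<\infty$, and (7) gives the claim about $\dot y$.

(b) Take $b=0$. At all late times every split edge has gain at least $C$, so $B_0$ is bounded. Beyond $B_0$, (8) gives $\dot V\le-C$ whenever $V>0$. Thus $V$ and $h$ are eventually zero. Since $h$ is locally bounded, (7) shows that $\dot y$ is bounded. ∎

*Lemma 3:* Under Assumption 1, the states $x_i$ are bounded along every solution of (2) with (4).

*Proof:* Translate so that $0\in X$, and let the ball of radius $R$ about $0$ contain $X$ and all $X_i$. Put $U=\frac12\sum_i\|x_i\|^2$ and $\rho=\max_i\|x_i\|$. By (1) with $r_i=x_i$,

$$\dot U\le-\sum_i x_i^T\Big(\frac{\theta_i}{\|\theta_i\|}+g_i\Big).$$

Suppose that $\rho>n(1+R)$. If the agents agree, the right side equals $-n\bar x^Tv(\bar x)$ by (6), and this is negative by (3).

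If they do not agree, take an agent of norm $\rho$. The agents that share its pair $(x_i,\theta_i)$ form a proper subset, so one of them, say $k$, has a neighbor outside that subset. Then $g_k=x_k-P_{X_k}(x_k)$, and so $x_k^Tg_k\ge\rho^2-R\rho$. Every other agent has $x_i^Tg_i\ge-R\rho$. Therefore

$$\dot U\le n(1+R)\rho-\rho^2<0.$$

Since $U\le n\rho^2/2$, we have $\dot U<0$ whenever $U>n^3(1+R)^2/2$. So $U$ is bounded. ∎

*Lemma 4:* Under Assumptions 1 and 2, there is a 2-Lipschitz function $W\ge0$ that vanishes exactly on $X$ and has the following property. For every compact set $K$ there is $c>0$ such that, for each $s\in K\setminus X$,

$$W(s-\epsilon v(s))\le W(s)-c\epsilon+o(\epsilon)\qquad(\epsilon\downarrow0).\tag{9}$$

*Proof:* For $z\in X$, moving from $s\notin X$ along $-v(s)$ decreases $\|s-z\|$ at the rate

$$\kappa(s,z)=v(s)^T(s-z)/\|s-z\|,$$

which is positive by (3).

Under Assumption 2(a), let

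$$W(s)=\min_{z\in X}\big(\|s-s_0\|+\|s-z\|-\|z-s_0\|\big).$$

This function is nonnegative and 2-Lipschitz. It vanishes exactly when $s$ lies on a segment from $s_0$ to a point of $X$, that is, when $s\in X$. Holding a minimizing $z$ fixed shows that $W$ decreases at rate at least $\kappa(s,s_0)$. Applying (3) to the point $s_0+\delta v(s)\in X$ gives $\kappa(s,s_0)\ge\delta/\|s-s_0\|$, which is bounded away from zero on $K\setminus X$.

Under Assumption 2(b), let $W(s)=\min_{z\in X}\|s-z\|$. In the same way, $W$ decreases at rate at least $\kappa(s,P_X(s))$. This rate is at least $c_s$ on $S\setminus X$, and it is continuous and positive on the compact set $K\setminus S$. ∎

### C. The Main Theorem

*Theorem 1:* Let Assumptions 1 and 2 hold, with $\mathcal G(t)$ always undirected and connected. Then every solution of (2) with (4), as defined in Section III.A, reaches an optimal rest point at a finite time $T$. Under the rest convention, there is thus a point $x^*\in X$ with $x_i(t)=x^*$ for all $i$ and all $t\ge T$. Without that convention, the following statements hold.

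(a) Every solution is at an optimal rest point at all times outside a set of finite measure.

(b) If the edges persist, every solution is at an optimal rest point at all sufficiently large times.

*Proof:* By Lemma 3, the terms $\theta_i/\|\theta_i\|+g_i$ are bounded. Lemma 2(a), applied to each coordinate of the states, shows that the $x_i$ coincide outside a set of finite measure and that $\dot x_i\in L^\infty+L^1$. Next,

$$\dot\theta_i=\sum_{j\in N_i(t)}p_{ij}\operatorname{sgn}(\theta_j-\theta_i)+\nabla^2f_i(x_i)\dot x_i.$$

The last term is in $L^\infty+L^1$ because $x_i$ is bounded. So Lemma 2(a) also applies to each coordinate of the estimates. Hence the set $B$ of times at which the agents do not agree has finite measure.

By (5), $\|\dot{\bar x}\|\le M$ for some constant $M$. Apply Lemma 4 with a compact set $K$ that contains the path of $\bar x$. Put $\omega(t)=W(\bar x(t))$ and $A=\{t:\omega(t)>0\}$. The function $\omega$ is Lipschitz, and:

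- outside $A$, $\dot\omega=0$;
- on $A\setminus B$, (5) and (6) give $\dot{\bar x}=-v(\bar x)$, so $\dot\omega\le-c$ by (9);
- on $B$, $\dot\omega\le2M$.

Integrating and using $\omega\ge0$ gives

$$c\,|A\setminus B|\le\omega(0)+2M|B|<\infty.$$

Outside $A\cup B$, the agents agree, $\bar x\in X$, and $\theta_i=\nabla f(\bar x)=0$. This proves (a), and hence arrival at a finite time.

For (b), suppose that the edges persist. An edge that is split at time $t$ then gains at least $\tau$ during $[t,t+c_0]$. So Lemma 2(b) can replace Lemma 2(a) in both applications, and $B$ is bounded. Beyond $B$, we have $\dot\omega\le-c$ whenever $\omega>0$, so $A$ is bounded as well. ∎

*Remark 1:* A small change of the algorithm gives conclusion (b) without persistence. Whenever a present edge has unequal ends, let the corresponding gain grow at unit rate for the next $c_0$ time units, even if the edge disappears. The gain hypothesis of Lemma 2(b) then holds automatically.

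## IV. Nonuniform Gradient Gains and a Common Convex Constraint Set

Let $\mathcal H\subseteq\mathbb R^m$ be nonempty, closed and convex, and let $\mathcal X$ be the set of minimizers of $f$ on $\mathcal H$. Under Assumption 1, Lemma 1 shows that $\mathcal X$ is nonempty. Algorithm (33) of [1] is

$$\begin{aligned}
u_i&=\sum_{j\in N_i(t)}\operatorname{sgn}(x_j-x_i)-\frac{\nabla f_i(x_i)}{\sqrt{q_i}}-\gamma_i(t)\nu_i,\qquad \nu_i=\frac{x_i-P_{\mathcal H}(x_i)}{\|x_i-P_{\mathcal H}(x_i)\|},\\
\dot q_i&=\arctan\big(e^{\|x_i\|}\big),\qquad q_i(0)>0.
\end{aligned}\tag{10}$$

For $\mathcal H=\mathbb R^m$ this is algorithm (19) of [1]. The next theorem therefore contains [1, Theorems 3 and 5]. It also weakens their requirement that $\gamma_i(t)$ exceed the degree of node $i$ plus one. No rest convention is involved.

*Theorem 2:* Let Assumption 1 hold, with $\mathcal G(t)$ always undirected and connected, and let $\gamma_i(t)\ge1$. Along every Filippov solution of (2) with (10) on $[0,\infty)$, we have $x_1=\dots=x_n\in\mathcal H$ from some finite time on. The common state converges to a point of $\mathcal X$.

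*Proof:* Put $a_i=q_i^{-1/2}$. Since $\pi/4\le\dot q_i\le\pi/2$, each $a_i\sqrt{1+t}$ lies between two positive constants.

For $z\in\mathcal H$, the projection inequality gives $\nu_i^T(x_i-z)\ge\operatorname{dist}(x_i,\mathcal H)$. This survives limits and convex combinations, so it holds for all Filippov values of $\nu_i$. With (1), we obtain

$$\sum_i(x_i-z)^T\dot x_i\le-E-\sum_i a_i(x_i-z)^T\nabla f_i(x_i),\tag{11}$$

where

$$E=\sum_{\{i,j\}\in\mathcal E(t)}\|x_i-x_j\|+\sum_i\operatorname{dist}(x_i,\mathcal H).$$

*Boundedness.* Fix $z\in\mathcal H$ and put $U_z=\frac12\sum_i\|x_i-z\|^2$. By (11) and convexity,

$$\dot U_z\le-\sum_i a_i\,[f_i(x_i)-f_i(z)].\tag{12}$$

Each bracket is bounded below and tends to infinity with $\|x_i\|$, and all ratios $a_i/a_j$ are bounded. So the right side is negative whenever $U_z$ exceeds some constant. Hence the states are bounded, and $a_i\nabla f_i(x_i)\to0$.

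*Consensus and feasibility.* Let $\Delta$ be the distance from $(x_1,\dots,x_n)$ to the closed convex set $\{(z,\dots,z):z\in\mathcal H\}$. Following a path from node $i$ to node 1 gives $\|x_i-P_{\mathcal H}(x_1)\|\le E$, so $\Delta\le\sqrt n\,E$. When $(z,\dots,z)$ is the nearest point of this set, the left side of (11) equals $\Delta\dot\Delta$. By the Cauchy–Schwarz inequality, whenever $\Delta>0$,

$$\dot\Delta\le-1/\sqrt n+o(1)\qquad(t\to\infty).$$

Thus $\Delta=0$ from some time $T>0$ on.

*Optimality.* After $T$, the differences $q_i-q_1$ are constant, so $a_i-a_1=O(t^{-3/2})$. For every $z\in\mathcal X$, (12) becomes

$$\dot U_z\le-na_1[f(\bar x)-f(z)]+O(t^{-3/2}).$$

The bracket is nonnegative and the error is integrable. Hence $U_z$ converges and $\int_T^\infty a_1[f(\bar x)-f(z)]\,dt<\infty$. Since $\int_T^\infty a_1\,dt=\infty$, the bounded path $\bar x$ has a cluster point in $\mathcal X$. Taking that point as $z$ gives $U_z\to0$. ∎

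## V. Examples

Two scalar examples show that the qualifications in Theorem 1 are needed. Both satisfy Assumptions 1 and 2 and the dwell-time assumption of [1].

*Example 1 (the term $g_i$ must be read literally):* Take two adjacent agents with $f_1(s)=3s^2$ and $f_2(s)=(s-8)^2$. Then $X_1=\{0\}$, $X_2=\{8\}$ and $X=\{2\}$. The term $g_i$ is switched off only on a null set of states, so Filippov regularization would replace it by $x_i-P_{X_i}(x_i)$ everywhere. Equation (5) would then give

$$\dot{\bar x}\ge-1-(\bar x-4)=3-\bar x.$$

Hence $\liminf\bar x\ge3$, and the agents would not converge to $X$.

*Example 2 (a solution can leave rest infinitely often):* Take four agents with

$$f_1=f_2=\varphi(s)-s,\qquad f_3=f_4=\varphi(s)+s,\qquad \varphi(s)=\tfrac13\max\{|s|-5,0\}^3.$$

Then $X_1=X_2=\{6\}$, $X_3=X_4=\{-6\}$ and $X=[-5,5]$. We use two connected graphs, both containing $\{1,2\}$ and $\{3,4\}$. The graph $\mathcal G_a$ adds the cross edges $\{1,3\},\{2,4\}$, and $\mathcal G_b$ adds $\{1,4\},\{2,3\}$.

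Consider trajectories $x=(z,z,-z,-z)$ and $\theta=(\eta,\eta,-\eta,-\eta)$ with $0\le z\le5$. Let $q$ and $p$ be the gains of the cross edges that are present. When $(z,\eta)\ne(0,0)$, the equations reduce to

$$\dot z=6-z-q\operatorname{sgn}z-\operatorname{sgn}\eta,\qquad \dot\eta=-p\operatorname{sgn}\eta.$$

At $(0,0)$ they read $\dot z=\dot\eta=0$. We use $\operatorname{sgn}0=0$ throughout.

Start on $\mathcal G_a$ with $z(0)=0$, so that $\eta(0)=-1$. Then $\eta=\min\{t^2/2-1,0\}$. Until $z$ returns to zero, we have $q=t$ and

$$0<z\le8-t-8e^{-t}\le7-\ln8<5,$$

with $z=8-t-8e^{-t}$ for $t\le\sqrt2$. So $z$ returns to zero at a finite time $t_1>\sqrt2$. Its left derivative there is $6-t_1\le0$, so $q(t_1)\ge6$.

Given any dwell time $d_w>0$, repeat the following steps for $k=1,2,\dots$

1. Rest on $\mathcal G_a$ for time $c_0+d_w$. Its cross gains $q$ are then at least $6+c_0$.
2. Switch to $\mathcal G_b$ and rest for time $d_w$. No gain changes.
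3. Leave zero along $\dot z=6-z-q$ for time $2^{-k}$. The cross gains of $\mathcal G_b$ grow only in this step, so $q\le1$ and $0<z\le3$.
4. Switch to $\mathcal G_a$. Now $\dot z\le-c_0$ until $z$ is zero again.

All equations hold except at isolated times, yet consensus is lost infinitely often. So eventual permanent consensus, as asserted in [1, Lemma 7(a)], does not hold for every solution under a dwell time alone.

## VI. Conclusion

Under the hypotheses of [1], and without a dwell time, finite-time arrival at an optimal consensus follows from a bound on the states, one scalar estimate used twice, and one Lipschitz Lyapunov function. The on/off term has to be read literally. Permanence holds under the rest convention or for persistent edges, and it can fail otherwise. The two theorems on nonuniform gradient gains follow from the single inequality (11).

## References

[1] P. Lin, W. Ren, and J. A. Farrell, "Distributed continuous-time optimization: Nonuniform gradient gains, finite-time convergence, and convex constraint set," *IEEE Trans. Autom. Control*, vol. 62, no. 5, 2017, doi:10.1109/TAC.2016.2604324.

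[2] J. Cortés, "Finite-time convergent gradient flows with applications to network consensus," *Automatica*, vol. 42, no. 11, pp. 1993–2000, 2006.

[3] F. Chen, Y. Cao, and W. Ren, "Distributed average tracking of multiple time-varying reference signals with bounded derivatives," *IEEE Trans. Autom. Control*, vol. 57, no. 12, pp. 3169–3174, 2012.

[4] P. Lin, W. Ren, Y. Song, and J. A. Farrell, "Distributed optimization with the consideration of adaptivity and finite-time convergence," in *Proc. Amer. Control Conf.*, 2014, pp. 3177–3182.

[5] P. Lin and W. Ren, "Distributed adaptive gradient optimization algorithm," arXiv:1703.08896, 2017.

[6] P. Lin, W. Ren, C. Yang, and W. Gui, "Distributed continuous-time and discrete-time optimization with nonuniform unbounded convex constraint sets and nonuniform stepsizes," arXiv:1703.08898, 2017.

[7] J. Zhang, K. You, and T. Başar, "Distributed discrete-time optimization in multi-agent networks using only sign of relative state," arXiv:1709.08360, 2017.

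[8] W. Li, X. Zeng, S. Liang, and Y. Hong, "Exponentially convergent algorithm design for constrained distributed optimization via nonsmooth approach," *IEEE Trans. Autom. Control*, pp. 934–940, 2022, doi:10.1109/TAC.2021.3075666.

[9] Z. Opial, "Weak convergence of the sequence of successive approximations for nonexpansive mappings," *Bull. Amer. Math. Soc.*, vol. 73, pp. 591–597, 1967.

[10] A. F. Filippov, *Differential Equations With Discontinuous Righthand Sides*. Kluwer Academic, 1988.
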